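\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,mathtools}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Multiple Planted Cliques Below $\sqrt{n}$:\\
A Short Proof of the SoS Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\wtE}{\widetilde{\mathbb{E}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

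\begin{abstract}
We consider the degree-$d$ Sum-of-Squares (SoS) relaxation for the largest total size of $t$ disjoint cliques in $G\sim G(n,1/2)$.
The main result of Mosievskiy and Reyzin~\cite{MR26} is that its value is at least $kt(1-o(1))$ when $kt\le n^{1/2-c\sqrt{d/\log n}}$.
The case $t=1$ is the planted-clique lower bound of~\cite{BHKKMP19}, on whose recursive factorization their argument relies.

We give a short, self-contained proof of this gap for every $t$, including $t=1$.
The recursion and its intersection terms are replaced by two applications of inclusion--exclusion, which show that the error caused by overlapping ribbons is at most a small multiple of itself plus the main term.
The only probabilistic input is one trace estimate, which we also prove.
\end{abstract}

\section{Introduction}

Random instances of optimization problems often have an optimum far below anything that efficient algorithms can certify.
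The standard example comes from the \emph{planted clique} problem~\citep{Jerrum92,Kucera95}.
Cliques in $G(n,1/2)$ have at most $(2+o(1))\log_2 n$ vertices, yet known polynomial-time methods only rule out cliques of size about $\sqrt n$.
Following earlier bounds such as~\cite{MPW15}, Barak, Hopkins, Kelner, Kothari, Moitra, and Potechin~\cite{BHKKMP19} proved that the Sum-of-Squares hierarchy needs degree $\Omega(\log n)$ to improve the exponent $1/2$.

Mosievskiy and Reyzin~\cite{MR26} ask what happens for $t$ disjoint cliques of size $k$, and arrive at the same barrier for the total size $K:=kt$.
(They also give a statistical query bound, which we do not revisit.)
In both papers the difficulty is to show that a random moment matrix is positive semidefinite (PSD), and for this step~\cite{MR26} appeals to the analysis in~\cite{BHKKMP19}.
Our purpose is to replace that analysis by a short argument.

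\subsection{Main result: the SoS gap in \texorpdfstring{$G(n,1/2)$}{G(n,1/2)}}

Theorem~\ref{thm:main} says the following.
For all positive integers $d,k,t$ with $kt\le n^{1/2-34\sqrt{d/\log_2 n}}$, with high probability there is a degree-$d$ pseudoexpectation that satisfies the clique and disjointness constraints and gives each of the $t$ cliques expected size $k(1\pm o(1))$.
This is the integrality gap of~\cite[Theorem~1]{MR26} in its whole range.
We do not need the side condition on the truncation parameter assumed there, which forces $t=O(\log n)$.

Our witness differs from the one named in~\cite{MR26}, and some change is necessary.
That functional is calibrated to cliques of size exactly $k$, and for admissible parameters it violates positivity with probability bounded away from zero (Remark~\ref{rem:witness}).

\subsection{Main idea: marking the overlaps}

The closest earlier work is~\cite{BHKKMP19}.
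There the moment matrix is a sum over small graphs called ribbons, each of which splits into disjoint left, middle, and right parts.
Ignoring disjointness gives a PSD product $LQL^\top$.
The overlapping triples, or \emph{intersection terms}, are then factored again, which creates new overlaps, and so on.
One must control the graphs produced at every depth of this recursion, in which edges may cancel and vertices may become isolated.
This takes a tradeoff lemma for their separators, and finally a lower bound on the singular values of $L$.
The method has been reorganized and extended considerably~\citep{Pang21,PR20,JPRTX21,KPX24}, and intersection terms remain one of its delicate parts; see~\cite[Section~2.3]{PX26}.

We proceed in three steps.
\begin{itemize}[leftmargin=2em,nosep]
\item \textbf{Marking.}
To a polynomial $f$ we attach one vector $z$, whose entries are sums over the left parts containing a prescribed set of marked vertices.
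Let $z_+$ consist of the entries with at least one mark.
Up to negligible errors, inclusion--exclusion shows that the pseudoexpectation of $f^2$ is at least $\frac34\|z\|^2-2\|z_+\|^2$, and also that $\|z_+\|\le\frac14\|z\|$.
We never form the union of two overlapping ribbons, so no recursion or tradeoff lemma is needed.
\item \textbf{Mixing.}
The negligible errors are removed by adding a little weight on actual cliques of $G$.
This standard device makes it unnecessary to invert $L$.
\item \textbf{Labelling.}
Independent random labels split one pseudo-clique of size $kt$ into $t$ disjoint ones.
\end{itemize}
The first step is, to our knowledge, new.
The single-clique functional, ribbons, their factorization at extremal minimum separators, and the idea of separating again from the shared vertices all come from~\cite{BHKKMP19}.
Our norm estimate is a version of the graph matrix bounds of~\cite{AMP16,BHKKMP19}, and we prove it by the bookkeeping of first and last appearances used in~\cite{KPX24,Xu24}.

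\section{A Short Proof of the Sum-of-Squares Integrality Gap}\label{sec:sos}

We work with a single clique until Section~\ref{sec:final}.
Two tools of a familiar kind, a norm bound (Lemma~\ref{lem:norm}) and a factorization (Lemma~\ref{lem:factor}), are proved from scratch in Appendix~\ref{app:tech}.
The new argument consists of Lemmas~\ref{lem:lower} and~\ref{lem:marked}.

\subsection{SoS preliminaries}

All variables are Boolean, and polynomials are reduced to multilinear form.
The variable $x_{i,j}$, for $i\in[n]$ and $j\in[t]$, indicates that vertex $i$ belongs to clique $j$.

\begin{definition}[feasible pseudoexpectation]\label{def:pe}
A \emph{degree-$d$ pseudoexpectation} is a linear functional $\wtE$ on polynomials of degree at most $d$ with $\wtE[1]=1$ and $\wtE[f^2]\ge0$ whenever $\deg f\le d/2$.
It is \emph{feasible} for $G$ if it vanishes on all multiples, of degree at most $d$, of
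\begin{enumerate}[leftmargin=2em,nosep]
\item $x_{u,j}x_{v,j}$, where $\{u,v\}$ is a non-edge of $G$ (clique constraints);
\item $x_{i,j}x_{i,j'}$, where $j\ne j'$ (disjointness constraints).
\end{enumerate}
We write $\OPT_d(G)$ for the largest value of $\wtE[\sum_{i,j}x_{i,j}]$ over feasible $\wtE$.
\end{definition}

Logarithms are in base $2$, $n$ is sufficiently large, and ``w.h.p.'' means with probability $1-O(1/n)$ over $G\sim G(n,1/2)$.
Norms are Euclidean for vectors and spectral for matrices.
The empty set counts as a clique.

\subsection{Construction of the single-clique functional}

\subsubsection{Parameters}

Write $K=kt=n^{1/2-\eps}$ and assume $34\sqrt{d/\log n}\le\eps\le1/2$. Set
\[
p:=K/n=n^{-1/2-\eps},\qquad \tau:=\lceil 10d/\eps\rceil .
\]
Since $\tau\le 11d/\eps$ and $d\ge1$, we have
\begin{equation}\label{eq:param}
d\le\tau\le\tfrac{\eps}{100}\log n,\qquad n^{-\eps\tau/2}\le n^{-5d},\qquad n^{\eps}\ge 2^{34\sqrt{\log n}} .
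\end{equation}
In particular, $n^\eps$ exceeds every fixed power of $\log n$.

\subsubsection{The truncated functional}

Let $G_e=1$ if $e$ is an edge of $G$ and $G_e=-1$ otherwise.
For $H\subseteq\binom{[n]}2$, let $\chi_H=\prod_{e\in H}G_e$ and let $V(H)$ be the set of endpoints of $H$.
In Boolean variables $y_1,\dots,y_n$, with $y_A=\prod_{i\in A}y_i$, the pseudo-calibrated functional of~\cite{BHKKMP19} is
\begin{equation}\label{eq:Lambda}
\Lambda[y_A]:=\sum_{H:\ |A\cup V(H)|\le\tau}p^{|A\cup V(H)|}\chi_H .
\end{equation}
If $A$ contains a non-edge $e$ of $G$, then \emph{toggling} $e$ (adding it to $H$ or removing it) pairs up summands of opposite sign.
Hence $\Lambda[y_A]=0$ unless $A$ is a clique.

\subsection{Key lemmas: norms, normalization, factorization}

\begin{definition}[ribbon]
A \emph{ribbon} from $A$ to $B$ is a triple $R=(A,B,H)$ with $A,B\subseteq[n]$ and $H\subseteq\binom{[n]}2$. We put
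\[
V(R)=A\cup B\cup V(H),\qquad |R|=|V(R)|,\qquad \chi_R=\chi_H,\qquad R^\top=(B,A,H).
\]
A \emph{separator} is a vertex set meeting every path in $H$ from $A$ to $B$, including the one-vertex paths in $A\cap B$.
The least size of a separator is $\sep(R)$.
\end{definition}

\subsubsection{A norm bound}

Our matrices are indexed by the set $\cI$ of pairs $\alpha=(S,I)$ of disjoint subsets of $[n]$ with $|S|\le d$ and $|S\cup I|\le\tau$.
We write $\bar\alpha=S\cup I$, and identify a set $A$ of size at most $d$ with $(A,\emptyset)$.

\begin{definition}[order of a term]
A \emph{term} is a triple $(\alpha,\beta,H)$ with $\alpha,\beta\in\cI$, and its ribbon is $R=(\bar\alpha,\bar\beta,H)$.
For $w\in\{\frac12,1,\frac32,\dots\}$, the term \emph{has order $w$} if
\begin{enumerate}[leftmargin=2em,nosep]
\item $|R|\le3\tau$ and $|R|-\sep(R)\le w$;
\item some set $C\subseteq\bar\alpha\cap\bar\beta$, called a \emph{core}, spans no edge of $H$ and has $|R|-|C|\le2w$.
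\end{enumerate}
\end{definition}

A term may have several orders. If $1\le|R|\le3\tau$, it always has order $|R|$, with empty core.

\begin{lemma}[proof in~\ref{app:norm}]\label{lem:norm}
Let $M(\alpha,\beta)=\sum_H c(\alpha,\beta,H)\chi_H$, with coefficients that do not depend on $G$.
Suppose that every term with a nonzero coefficient has an order $w\ge w_0$ for which $|c(\alpha,\beta,H)|\le p^w$.
Then w.h.p.\ $\|M\|\le2n^{-\eps w_0/2}$. In particular, w.h.p.\ $\|M\|\le\frac14$.
\end{lemma}

\subsubsection{Size and normalization}

\begin{lemma}\label{lem:size}
W.h.p., $\Lambda[1]=1+O(n^{-\eps})$ and $\Lambda[\sum_iy_i]=K(1+O(\tau n^{-\eps}))$.
\end{lemma}

\begin{proof}
The summands with $H=\emptyset$ give $1$ and $K$.
For $H\neq\emptyset$, the coefficients of $\chi_H$ are at most $p^{|V(H)|}$ and $(\tau+K)p^{|V(H)|}$, respectively.
Divide the second by $\tau+K\le2\tau K$, and apply Lemma~\ref{lem:norm} to the terms $(\emptyset,\emptyset,H)$, which have order $|V(H)|\ge2$.
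\end{proof}

\subsubsection{Left ribbons and factorization}

Given a ribbon $R=(A,B,H)$ and $X\subseteq[n]$, let $N(X)$ be the set of $H$-neighbors of vertices of $X$, and put
\[
\partial X:=(A\cup N(X))\setminus X .
\]
Call $X$ \emph{tight} if $|\partial Y|>|\partial X|$ for every $Y\subsetneq X$.
The \emph{interior} of $R$ is $R^\circ:=V(R)\setminus B$.
Toggling a pair inside $A$ changes none of $V(R)$, $\sep(R)$, and the map $\partial$.

\begin{definition}[left and middle ribbons]
A ribbon $L=(A,S,H)$ is \emph{left} if $L^\circ$ is tight, $\partial L^\circ=S$, and every edge of $H$ meets $L^\circ$.
A ribbon $R$ from $S$ to $S'$ is \emph{middle} if $\sep(R)=|S|=|S'|$.
\end{definition}

Since $\partial\emptyset=A$, a left ribbon has $|S|\le|A|$, with strict inequality if $L^\circ\ne\emptyset$.
If $L=(A,S,H)$ is left and $R=(S,B,H')$ satisfies $L^\circ\cap V(R)=\emptyset$, we define
\[
L\circ R:=(A,B,H\cup H').
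\]
Its vertex set is the disjoint union of $L^\circ$ and $V(R)$, and $\chi_{L\circ R}=\chi_L\chi_R$.
The notation $L\circ R$ always includes the assumptions just made.

\begin{lemma}[proof in~\ref{app:factor}]\label{lem:factor}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em,nosep]
\item $\sep(L\circ R)=\sep(R)$.
\item $L\circ R$ is left if and only if $R$ is left.
\item Every ribbon can be written in exactly one way as $L\circ R$, where $L$ is a left ribbon to some set $S$ and $\sep(R)=|S|$.
\end{enumerate}
\end{lemma}

\subsection{PSD via inclusion--exclusion}\label{sec:psd}

\subsubsection{Marked sums}

Let $f=\sum_{|A|\le d}f_Ay_A$ and $\|f\|^2=\sum_Af_A^2$.
Throughout this subsection, $A,B,S,S',T$ denote sets of size at most $d$.

\begin{definition}[marked sums]
Let $\omega_s:=p^s2^{\binom s2}$. For $(S,I)\in\cI$, define
\[
F(S,I):=\sum_{\substack{L=(A,S,H)\text{ left}\\ |L|\le\tau,\ I\subseteq L^\circ}}f_A\,p^{|L^\circ|}\chi_L,
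\qquad
z(S,I):=\one[S\text{ is a clique of }G]\ \omega_{|S|}^{1/2}\,F(S,I).
\]
Let $z_+$ be the restriction of $z$ to the indices with $I\ne\emptyset$.
\end{definition}

For orientation, take $f$ linear and keep only edgeless ribbons.
Then $z(\{i\},\emptyset)=\sqrt p\,f_{\{i\}}$, whereas $z(\emptyset,\{i\})=pf_{\{i\}}$.
So a marked entry is small compared with an entry that has a larger set $S$.
Lemma~\ref{lem:marked} is the general form of this observation.

\subsubsection{Only the marked entries can hurt}

\begin{lemma}\label{lem:lower}
W.h.p., every $f$ of degree at most $d$ satisfies
$\Lambda[f^2]\ge\frac34\|z\|^2-2\|z_+\|^2-2n^{-5d}\|f\|^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:Lambda}, $\Lambda[f^2]$ is the sum of $f_Af_B\,p^{|P|}\chi_P$ over all ribbons $P=(A,B,H)$ with $|P|\le\tau$.

\smallskip\noindent\emph{Factoring.}
Use Lemma~\ref{lem:factor}(c) to write $P=L\circ R_1$ and then $R_1^\top=L'\circ R^\top$.
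By part~(a), $\sep(R_1)=\sep(R)$.
Thus ribbons $P$ from $A$ to $B$ correspond bijectively to triples $(L,R,L')$ in which $L$ is left from $A$ to $S$, $R$ is middle from $S$ to $S'$, $L'$ is left from $B$ to $S'$, and the sets $L^\circ,V(R),L'^\circ$ are pairwise disjoint.
These three sets partition $V(P)$, and $\chi_P=\chi_L\chi_R\chi_{L'}$.

Relax the condition $|P|\le\tau$ to $|L|,|R|,|L'|\le\tau$.
This adds a fixed family of ribbons with $\tau<|P|\le3\tau$, each once and with coefficient $p^{|P|}$.
By Lemma~\ref{lem:norm} with $w_0=\tau$, the sum changes by at most $2n^{-5d}\|f\|^2$.

\smallskip\noindent\emph{Inclusion--exclusion.}
The indicator that the three sets are pairwise disjoint is
\[
\prod_{v\in V(R)}(1-\one_{v\in L^\circ})(1-\one_{v\in L'^\circ})\prod_{v\notin V(R)}(1-\one_{v\in L^\circ}\one_{v\in L'^\circ})
=\sum_{\substack{I\subseteq L^\circ,\ I'\subseteq L'^\circ\\ I\setminus V(R)=I'\setminus V(R)}}(-1)^{|I|+|I'\cap V(R)|}.
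\]
Summing over $L$ and $L'$, we find that the relaxed sum equals
\begin{equation}\label{eq:first}
\sum_{\substack{R=(S,S',H)\text{ middle}\\ |R|\le\tau}}p^{|R|}\chi_R
\sum_{\substack{I,I':\ (S,I),(S',I')\in\cI\\ I\setminus V(R)=I'\setminus V(R)}}(-1)^{|I|+|I'\cap V(R)|}\,F(S,I)\,F(S',I').
\end{equation}
Toggling a pair inside $S$ or inside $S'$ keeps $R$ middle and preserves $V(R)$.
Hence the summands cancel unless $S$ and $S'$ are both cliques.
When they are, we may restrict to those $H$ with no edge inside $S\cap S'$ and multiply by $2^{\binom{|S\cap S'|}2}$.
With $s=|S|=|S'|$, this rewrites~\eqref{eq:first} as a quadratic form in $z$, in which $\chi_H\,z(S,I)\,z(S',I')$ has coefficient
\[
\pm\,p^{|R|-s}\,2^{\binom{|S\cap S'|}2-\binom s2}.
\]
As $z$ vanishes off cliques, we may let $S,S'$ range over all sets again, so these coefficients do not depend on $G$.

\smallskip\noindent\emph{Estimating.}
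If $|R|=s$, then $S=S'=V(R)$, $H=\emptyset$, and $I=I'$.
These terms contribute
\[
\sum_{(S,I)\in\cI}(-1)^{|I|}z(S,I)^2\ge\|z\|^2-2\|z_+\|^2 .
\]
For any other term, let $w=|R|-s\ge1$ and $J=I\setminus V(R)=I'\setminus V(R)$.
Its ribbon $(S\cup I,S'\cup I',H)$ has $|R|+|J|\le2\tau$ vertices.
Every separator of this ribbon contains $J$ and at least $s$ vertices of $V(R)$.
The set $(S\cap S')\cup J$ is a core, since it spans no edge and omits at most $|V(R)\setminus S|+|V(R)\setminus S'|=2w$ vertices.
So the term has order $w$, and its coefficient is at most $p^w$ in absolute value.
By Lemma~\ref{lem:norm}, these terms together contribute at least $-\frac14\|z\|^2$.
Neither matrix to which we applied Lemma~\ref{lem:norm} depends on $f$.
\end{proof}

\subsubsection{The marked entries are small}

\begin{lemma}\label{lem:marked}
W.h.p., every $f$ of degree at most $d$ satisfies $\|z_+\|\le\frac14\|z\|+2n^{-4d}\|f\|$.
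\end{lemma}

\begin{proof}
Let $(T,J)\in\cI$ with $J\ne\emptyset$.
Recall that $F(T,J)$ is a sum over left ribbons $P=(A,T,H_0)$ with $J\subseteq P^\circ$.

\smallskip\noindent\emph{Factoring.}
Treat the marks as endpoints: by Lemma~\ref{lem:factor}(c), write $(A,T\cup J,H_0)=L\circ(S,T\cup J,H)$.
Then $P=L\circ R$ with $R=(S,T,H)$, and, using part~(b),
\begin{equation}\label{eq:cond}
R\text{ is left},\qquad J\subseteq R^\circ,\qquad \sep(S,T\cup J,H)=|S| .
\end{equation}
Conversely, suppose that $R$ satisfies~\eqref{eq:cond} and $L$ is a left ribbon to $S$ with $L^\circ\cap V(R)=\emptyset$.
Then $L\circ R$ is left by~(b), its interior contains $J$, and by the uniqueness in~(c) the procedure above returns $(L,R)$.
So $P\mapsto(L,R)$ is a bijection onto such pairs.

Relax the condition $|P|\le\tau$ to $|L|,|R|\le\tau$.
This adds a fixed family of ribbons with $\tau<|P|\le2\tau$.
In $\omega_{|T|}^{1/2}F(T,J)$, each added $f_A\chi_P$ has coefficient $\omega_{|T|}^{1/2}p^{|P|-|T|}\le n^dp^{|P|}$, because $p\ge1/n$ and, by~\eqref{eq:param}, $\omega_{|T|}\le1$.
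The term $((T,J),A,H_0)$ has order $|P|$.
By Lemma~\ref{lem:norm} with $w_0=\tau$, the vector $z_+$ therefore moves by at most $n^d\cdot2n^{-5d}\|f\|$.

\smallskip\noindent\emph{Inclusion--exclusion.}
The indicator of $L^\circ\cap V(R)=\emptyset$ is $\sum_{I\subseteq L^\circ\cap V(R)}(-1)^{|I|}$.
Summing over $L$, we find that the relaxed version of $F(T,J)$ equals
\begin{equation}\label{eq:second}
\sum_{\substack{R=(S,T,H)\text{ as in }\eqref{eq:cond}\\ |R|\le\tau}}p^{|R|-|T|}\chi_R\sum_{I\subseteq V(R)\setminus S}(-1)^{|I|}F(S,I).
\end{equation}
Suppose that $T$ is a clique and $S$ contains a non-edge $e$ of $G$.
Then $e\not\subseteq T$, so $e$ meets $R^\circ$, and toggling $e$ preserves both $V(R)$ and~\eqref{eq:cond}.
Hence the summands with this $S$ cancel.
It follows that, for cliques $T$, the relaxed version of $z(T,J)$ is $(Mz)(T,J)$, where $M$ gives each term $((T,J),(S,I),H)$ occurring in~\eqref{eq:second} the coefficient
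\[
(-1)^{|I|}\,p^{|R|-|T|}\,(\omega_{|T|}/\omega_{|S|})^{1/2}.
\]
We use this formula for all $S$ and $T$, so the coefficients depend on neither $G$ nor $f$.
The relaxed $z_+$ is then obtained from $Mz$ by setting some entries to zero.

\smallskip\noindent\emph{Estimating.}
Since $R$ is left and $R^\circ\supseteq J\ne\emptyset$, we have $|T|<|S|$.
So the coefficient is at most $p^w$ in absolute value, where
\[
w:=|R|-\tfrac12(|S|+|T|)\ \ge\ |R|-|S|+\tfrac12 .
\]
The ribbon $(T\cup J,S\cup I,H)$ of the term has vertex set $V(R)$, and by~\eqref{eq:cond} its separators have size at least $|S|$.
The set $S\cap T$ is a core, since it spans no edge of the left ribbon $R$ and omits at most $|V(R)\setminus S|+|V(R)\setminus T|=2w$ vertices.
Thus the term has order $w$, and Lemma~\ref{lem:norm} gives $\|M\|\le\frac14$.
\end{proof}

\subsubsection{Concluding PSD}

Let $\Delta[g]$ be the sum of $g(\one_C)$ over all cliques $C$ of $G$ with $|C|\le d$, where $\one_C$ is the indicator vector of $C$.
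There are at most $2n^d$ such cliques. Define
\[
\Lambda':=\Lambda+n^{-2d}\Delta .
\]
Like $\Lambda$, this functional vanishes on $y_A$ unless $A$ is a clique.

\begin{lemma}\label{lem:psd}
W.h.p., $\Lambda'[f^2]\ge0$ for every $f$ of degree at most $d$.
\end{lemma}

\begin{proof}
Deleting the non-clique monomials of $f$ does not change $\Lambda'[f^2]$, so assume there are none.
Lemma~\ref{lem:marked} gives $2\|z_+\|^2\le\frac14\|z\|^2+16n^{-8d}\|f\|^2$.
Substituting this in Lemma~\ref{lem:lower} yields
\[
\Lambda[f^2]\ge-n^{-4d}\|f\|^2 .
\]
For each clique $A$ with $|A|\le d$, M\"obius inversion gives $f_A=\sum_{C\subseteq A}(-1)^{|A\setminus C|}f(\one_C)$, so $f_A^2\le2^d\Delta[f^2]$ by Cauchy--Schwarz.
Summing over $A$, we get $\|f\|^2\le2^{d+1}n^d\Delta[f^2]\le n^{2d}\Delta[f^2]$.
Hence $n^{-2d}\Delta[f^2]\ge n^{-4d}\|f\|^2$, and the lemma follows.
\end{proof}

\subsection{SoS lower bound}\label{sec:final}

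\begin{theorem}[SoS lower bound]\label{thm:main}
Let $d,k,t$ be positive integers, possibly depending on $n$, such that
\[
kt\le n^{1/2-34\sqrt{d/\log n}},
\]
and write $kt=n^{1/2-\eps}$.
With probability $1-O(1/n)$ over $G\sim G(n,1/2)$, there is a feasible degree-$d$ pseudoexpectation $\wtE$ with $\wtE[\sum_ix_{i,j}]=k(1\pm n^{-\eps/2})$ for every $j\in[t]$.
In particular, $\OPT_d(G)\ge kt(1-o(1))$.
\end{theorem}

\begin{proof}
The functional $n^{-2d}\Delta$ takes values at most $2dn^{-d}=O(1/n)$ on $1$ and on $\sum_iy_i$.
So the estimates of Lemma~\ref{lem:size} also hold for $\Lambda'$.

For a labelling $\sigma:[n]\to[t]$ and a polynomial $g(x)$, let $g^\sigma(y)$ be the result of substituting $x_{i,j}=y_i\one[\sigma(i)=j]$.
This substitution respects Booleanity, sums, and products, and does not increase degree.
For uniformly random $\sigma$, define
\[
\wtE[g]:=\E_\sigma\,\Lambda'[g^\sigma]\big/\Lambda'[1].
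\]
Then $\wtE[1]=1$, and positivity follows from Lemma~\ref{lem:psd}.
A multiple of $x_{i,j}x_{i,j'}$ with $j\ne j'$ is sent to $0$.
A multiple of $x_{u,j}x_{v,j}$ is sent to a multiple of $y_uy_v$, on which $\Lambda'$ vanishes if $\{u,v\}$ is a non-edge.
So $\wtE$ is feasible. Finally,
\[
\wtE\Big[\sum_ix_{i,j}\Big]=\frac{\Lambda'[\sum_iy_i]}{t\,\Lambda'[1]}=k\big(1+O(\tau n^{-\eps})\big),
\]
and $\tau=o(n^{\eps/2})$ by~\eqref{eq:param}.
\end{proof}

If the hypothesis holds with $35$ in place of $34$, the theorem also applies to $2k$.
Then w.h.p.\ $\OPT_d(G)\ge kt$, so the relaxation does not refute the presence of $t$ disjoint $k$-cliques.
Note also that the labelling step works for any single-clique pseudoexpectation.
It is therefore a black-box reduction, and it avoids the two obstacles described in~\cite[Remark~2]{MR26}.

\begin{remark}[proof in~\ref{app:witness}]\label{rem:witness}
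Theorem~1 of~\cite{MR26} names as its witness $\wtE_G/\wtE_G[1]$, where $\wtE_G$ is the truncated functional calibrated to cliques of size exactly $k$.
Take $t=1$, $d=2$, $n=k^4$, and any constant truncation parameter $\tau\ge2$; all large constants are admissible there.
Then this witness is negative on $(\sum_ix_{i,1}-k)^2$ with probability bounded away from zero.
This is why we state the gap as the existence of a feasible pseudoexpectation.
\end{remark}

\appendix
\section{Technical lemmas for Section~\ref{sec:sos}}\label{app:tech}

\subsection{The norm bound}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Assign to each term one order as in the hypothesis, and write $M=\sum_{w\ge w_0}p^wM_w$.
Here $M_w$ consists of terms of order $w$, with coefficients in $[-1,1]$.
Let $q=\lceil\log n\rceil$.
Transposing a term preserves its orders.
So $\E\Tr\big((M_wM_w^\top)^q\big)$ is at most the number of sequences of terms
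\[
(\alpha_0,\alpha_1,H_1),\ (\alpha_1,\alpha_2,H_2),\ \dots,\ (\alpha_{2q-1},\alpha_{2q},H_{2q})
\]
of order $w$ in which no edge belongs to exactly one $H_i$.
Let $R_1,\dots,R_{2q}$ be the ribbons of such a sequence, and let $U=\bigcup_iV(R_i)$.

\smallskip\noindent\emph{The set $U$ is small.}
Call a vertex of $R_i$ \emph{first} if it lies in no earlier ribbon, and \emph{last} if it lies in no later one.
Let $1<i<2q$.
No vertex of $\bar\alpha_{i-1}$ is first, and no vertex of $\bar\alpha_i$ is last.
Each edge of $H_i$ also occurs earlier or later, so it has no first endpoint or has no last endpoint.
Consequently no vertex of $R_i$ is both first and last, and no edge of $H_i$ joins a first vertex to a last one.

A path from $\bar\alpha_{i-1}$ to $\bar\alpha_i$ using only first and last vertices would begin at a last vertex and end at a first vertex, so it would contain such an edge.
The remaining vertices therefore form a separator, and $R_i$ has at most $|R_i|-\sep(R_i)\le w$ vertices that are first or last.
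Every vertex of $U$ is first once and last once, and each of $R_1$ and $R_{2q}$ accounts for at most $6\tau$ of these $2|U|$ occurrences.
Hence $|U|\le qw+6\tau$. Trivially, also $|U|\le6q\tau$.

\smallskip\noindent\emph{Counting.}
There are at most $2n^{qw+6\tau}(2n+1)^\tau\le n^{qw+8\tau}$ choices of $U$ and $\alpha_0$.
Given $U$ and $\alpha_{i-1}$, choose the set $D\subseteq U$ of at most $2w$ vertices of $R_i$ outside a core.
This determines $V(R_i)=\bar\alpha_{i-1}\cup D$, a set of size at most $3\tau$.
There are then at most $3^{3\tau}$ choices of $\alpha_i$, and at most $2^{6\tau w}$ choices of $H_i$, since every edge meets $D$.
As $w\ge\frac12$, the number of choices for the $i$th term is at most
\[
\big((6q\tau+1)^2\,6^{6\tau}\big)^w\le n^{\eps w/4}.
\]
Here we used~\eqref{eq:param}, which gives $6^{6\tau}\le2^{16\tau}\le n^{0.16\eps}$ and $(6q\tau+1)^2\le n^{0.09\eps}$.
Thus
\[
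\E\|M_w\|^{2q}\le\E\Tr\big((M_wM_w^\top)^q\big)\le n^{8\tau+qw+\eps qw/2}.
\]
By Markov's inequality and $\eps q\ge100\tau$,
\[
\Prb\big[\|M_w\|>n^{(1+\eps)w/2}\big]\le n^{8\tau-\eps qw/2}\le n^{16\tau w-50\tau w}\le n^{-2w}.
\]
These probabilities sum to $O(1/n)$ over $w\in\{\frac12,1,\frac32,\dots\}$.
So w.h.p.\ $\|M\|\le\sum_{w\ge w_0}n^{-\eps w/2}\le2n^{-\eps w_0/2}$.
The last assertion follows because every order is at least $\frac12$ and $n^{\eps}\to\infty$.
\end{proof}

\subsection{Separators and factorization}\label{app:factor}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
We begin with two facts about an arbitrary ribbon $(A,B,H)$. First,
\begin{equation}\label{eq:sep}
\sep(A,B,H)=\min\{|\partial X|:\ X\cap B=\emptyset\}.
\end{equation}
Indeed, if $X\cap B=\emptyset$, then on any path from $A$ to $B$ the first vertex outside $X$ lies in $\partial X$.
Conversely, given a separator $Q$, the set $X$ of vertices reachable from $A$ by paths avoiding $Q$ satisfies $X\cap B=\emptyset$ and $\partial X\subseteq Q$.

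Second, $|\partial X|=|A\cup X\cup N(X)|-|X|$ is a coverage function minus $|X|$, so it is submodular:
$|\partial(X\cup Y)|+|\partial(X\cap Y)|\le|\partial X|+|\partial Y|$.
Hence, for tight $X$ and any $Y$,
\begin{equation}\label{eq:uncross}
|\partial(X\cup Y)|\le|\partial Y|,\qquad\text{with equality only if }X\subseteq Y.
\end{equation}

Now consider $L\circ R$, with $L$ from $A$ to $S$ and $R$ from $S$ to $B$, and let $X=L^\circ$.
Write $\partial$, $\partial_L$, $\partial_R$ for the boundary maps of $L\circ R$, $L$, $R$.
The edges meeting $X$ are exactly those of $L$, and $\partial_LX=S$. Therefore
\begin{equation}\label{eq:glue}
\partial Y=\partial_LY\quad\text{if }Y\subseteq X,
\qquad\qquad
\partial(X\cup Y)=\partial_RY\quad\text{if }Y\cap X=\emptyset .
\end{equation}
In particular, $X$ is tight in $L\circ R$ and $\partial X=S$.
Note also that adding or removing vertices of $X$ does not affect $\partial_RY$, since $X\cap V(R)=\emptyset$.

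\smallskip\noindent(a)
By~\eqref{eq:uncross}, the minimum in~\eqref{eq:sep} for $L\circ R$ may be restricted to supersets of $X$.
By~\eqref{eq:glue}, it equals $\sep(R)$.

\smallskip\noindent(b)
The interior of $L\circ R$ is $Z=X\cup R^\circ$, and $\partial Z=\partial_RR^\circ$.
All edges of $L\circ R$ meet $Z$ exactly when all edges of $R$ meet $R^\circ$.
It remains to compare tightness.
If $Z$ is tight, then $R^\circ$ is tight in $R$ by~\eqref{eq:glue}.
If $R^\circ$ is tight in $R$ and $Y\subsetneq Z$, then~\eqref{eq:uncross} and~\eqref{eq:glue} give
\[
|\partial Y|\ge|\partial(X\cup Y)|\ge|\partial Z|.
\]
The first inequality is strict if $X\not\subseteq Y$, and the second is strict otherwise. So $Z$ is tight.

\smallskip\noindent(c)
Given $(A,B,H)$, let $X$ be an inclusion-minimal minimizer in~\eqref{eq:sep}.
Then $X$ is tight.
Also $X\subseteq A\cup V(H)$, since removing any other vertex from $X$ would leave $\partial X$ unchanged.
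Let $S=\partial X$, and let $H'$ be the set of edges of $H$ meeting $X$.
Then $L=(A,S,H')$ is left with interior $X$, and $(A,B,H)=L\circ R$ for $R=(S,B,H\setminus H')$.
By~(a), $\sep(R)=|S|$.

For uniqueness, observe that any factorization as in~(c) is determined by $L^\circ$ in the way just described.
The set $L^\circ$ is tight, and by~(a) it is a minimizer in~\eqref{eq:sep}.
By~\eqref{eq:uncross}, a tight minimizer is contained in every minimizer, so there is only one.
\end{proof}

\subsection{The exact-size functional}\label{app:witness}

This subsection is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Remark~\ref{rem:witness}]
Write $x_i=x_{i,1}$ and $x_A=\prod_{i\in A}x_i$, and let $k>\tau$.
For $t=1$, Definition~3 of~\cite{MR26} reads
\[
\wtE_G[x_A]=\sum_{H:\ |A\cup V(H)|\le\tau}\pi_{|A\cup V(H)|}\,\chi_H,
\qquad \pi_v=\binom kv\Big/\binom nv\le(k/n)^v .
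\]
The variable $\wtE_G[1]$ has mean $1$ and variance at most $\sum_{v=2}^\tau2^{\binom v2}(k^2/n)^v=o(1)$, so it is positive with probability $1-o(1)$.

Let $Z=\wtE_G[(\sum_ix_i-k)^2]$, a polynomial of degree at most $m=\binom\tau2$ in the signs $G_e$.
Its mean is the average of $(\sum_ix_i-k)^2$ over indicator vectors of $k$-sets, which is $0$.
If $|V(H)|=\tau$, then only monomials supported in $V(H)$ contribute to the coefficient of $\chi_H$, and that coefficient is $\pi_\tau(\tau-k)^2\ne0$.
So $\E Z^2>0$.

Bonami's lemma~\cite[Chapter~9]{OD14} states that a polynomial $Z$ of degree at most $m$ in independent uniform signs satisfies $\E Z^4\le9^m(\E Z^2)^2$.
Combining this with H\"older's inequality, $\E Z=0$, and Cauchy--Schwarz gives
\[
9^{-m}\,\E Z^2\le\frac{(\E Z^2)^3}{\E Z^4}\le(\E|Z|)^2=4\big(\E\big[|Z|\one_{Z<0}\big]\big)^2\le4\,\E Z^2\cdot\Prb[Z<0].
\]
Hence $Z/\wtE_G[1]<0$ with probability at least $9^{-m}/4-o(1)$.
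\end{proof}

\end{document}
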